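# Identifiability of comb-like dendrites with discrete spine kinetics from one concentration record

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a spiny dendrite is determined by the transport along it. The dendrite is modelled as a finite comb whose backbone has known diffusivity and an unknown, absolutely continuous cross-section. The spines relax at an unknown discrete, possibly infinite, set of rates. Each rate is distributed along the backbone by its own unknown measure, which may be singular. We assume that the short-time uptake of the spines is at most of the order of that of a tube, and that each measure has infinite support with sufficiently short gaps. Within this class, the exact concentration at one end after a single pulse determines the length, the cross-section, all the rates and all the measures. In particular, it determines the distribution of spine volume and its fractal dimension. Uniqueness can fail if long gaps or a continuum of rates are allowed.

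## 1. Introduction

Most excitatory synapses of many neurons sit on dendritic spines, whose number and shape vary along a dendrite [1]. A molecule diffusing in the dendritic shaft is delayed whenever it enters a spine. Experiments with inert tracers show that this delay makes the transport anomalous, to a degree that depends on the spine density [2, 3].

Méndez and Iomin [4] related these observations to geometry by representing the shaft as the backbone of a comb and the spines as its fingers. Their models have two ingredients, the kinetics inside a spine and the distribution of spines along the backbone. The second may be fractal, and they close by asking for the dimension of the spine volume. Rigorous scaling limits are now available for several combs [5, 6]. These results pass from geometry to transport. To interpret an experiment one also needs the converse. In particular, can a change in the spine kinetics be hidden by a change in the spine distribution?

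Classical inverse theory recovers one or two coefficients from a record at one end. The theorem of Krein and de Branges recovers an arbitrary mass distribution on a string [7, 8]. Eckhardt and Kostenko recover two rough coefficients when the spectral parameter enters quadratically [9]. The identification of one distributed parameter in a neuronal cable is studied in [10], and that of one diffusion coefficient together with a fractional order in [11].

Spines lead to a different equation, in which every relaxation rate contributes a pole in the spectral parameter. The direct theory of equations with rational dependence on that parameter is studied in [12]. The closest inverse result known to us is due to Sakhnovich [13]. It treats a first-order system with finitely many prescribed poles and normalized Lipschitz coefficients, and uses one Weyl function for each pole. For general dispersive layered media, non-uniqueness from band-limited data is known [14].

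In this paper we allow infinitely many unknown poles, each carrying an unknown measure with no smoothness. Under a neck condition and a short-gap condition, one function of time determines all of them, together with the backbone (Theorem 1). This covers any finite family of bounded Lipschitz spine shapes, each distributed densely along the dendrite. We then show that uniqueness fails around the comb with anomalous diffusion in unbounded fingers, whose rates form a continuum (Theorem 2).

The proof uses the comparison function from Bennewitz's proof of the Borg–Marchenko theorem [15], a lemma from de Branges's ordering theorem [8], and differences of Prüfer angles as in relative oscillation theory [16]. The usual appeal to Liouville's theorem is unavailable, because the comparison function may have an essential singularity at every rate. We replace it by a count of zeros that links all the singularities.

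## 2. Model I: Spines with discrete relaxation rates

The backbone is the interval $[0,L]$. It has diffusivity $1$ and a positive, absolutely continuous cross-section $A(x)$. The relaxation rates form a set $\Lambda\subset(0,\infty)$ with finitely many points in every bounded interval. The mode of rate $\lambda$ occupies the volume $\lambda^{-1}\mu_\lambda(dx)$, where $\mu_\lambda$ is a finite positive measure on $[0,L]$ with no mass at the endpoints.

The concentrations $P$ in the backbone and $P_\lambda$ in the modes obey the multirate exchange equations [17]

$$
A\,\partial_tP\,dx+\sum_{\lambda\in\Lambda}\lambda^{-1}\partial_tP_\lambda\,\mu_\lambda(dx)=d(A\,\partial_xP),\qquad \partial_tP_\lambda=\lambda(P-P_\lambda).\tag{1}
$$

Section 4 explains how three-dimensional spines reduce to this form.

A unit pulse is injected at $x=0$ into the empty dendrite, whose ends are otherwise sealed. The *record* is $p(t)=P(0,t)$. The Laplace transform $u$ of $P$ satisfies $-Au'(0)=1$, $u'(L)=0$ and

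$$
d(Au')=u\,Q(s,dx),\qquad Q(s,dx)=sA\,dx+\sum_{\lambda\in\Lambda}\frac{s}{s+\lambda}\,\mu_\lambda(dx).\tag{2}
$$

Here $u$ is absolutely continuous and $Au'$ has bounded variation.

We impose two conditions. The *neck condition* is

$$
\sum_{\lambda\in\Lambda}\frac{\|\mu_\lambda\|}{r+\lambda}=O(r^{-1/2})\qquad(r\to\infty),\tag{3}
$$

where $\|\cdot\|$ is total variation. It says that the spine term in (2) is $O(\sqrt s)$ for large positive $s$, as it is for a tube.

The *gap condition* requires that every $\mu_\lambda$ have infinite support, and that every component $J$ of $[0,L]\setminus\operatorname{supp}\mu_\lambda$ satisfy

$$
W_\lambda(J)\int_J\frac{dx}{A}<1,\qquad W_\lambda=\lambda A\,dx+\sum_{\lambda'>\lambda}\frac{\lambda}{\lambda'-\lambda}\,\mu_{\lambda'}.\tag{4}
$$

Roughly, diffusion must cross each gap in a time shorter than $1/\lambda$. The condition holds automatically when every $\mu_\lambda$ has support $[0,L]$.

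**Theorem 1.** *Suppose that two dendrites of the form (1) satisfy the neck and gap conditions, and that their records agree on a nonempty open interval of positive times. Then they have the same $L$, $A$, $\Lambda$ and $(\mu_\lambda)_{\lambda\in\Lambda}$.*

The rest of this section proves the theorem. The letter $K$ denotes constants that may change from line to line.

**Solutions of the transformed equation.** Let $C,S,\Phi$ solve (2) with

$$
(C,AC')(0)=(1,0),\qquad (S,AS')(0)=(0,1),\qquad (\Phi,A\Phi')(L)=(1,0).
$$

Put

$$
M=-\frac{A\Phi'(0)}{\Phi(0)},\qquad \psi=\frac{\Phi}{\Phi(0)}=C-MS,\qquad g=S\psi.\tag{5}
$$

The Laplace transform of the record is $1/M$. For real $s$ and fixed $x$, let $Z(u)$ be the number of zeros of a solution $u$ in $(0,x)$.

A *Stieltjes function* has the form $f(s)=a+\int_{[0,\infty)}(s+t)^{-1}\sigma(dt)$ with $a\ge0$ and $\sigma\geq0$. Equivalently, $f$ is analytic off $(-\infty,0]$, nonnegative on $(0,\infty)$, and has $\operatorname{Im}f\le0$ in the upper half-plane. If $f\not\equiv0$, then $1/(sf)$ is also a Stieltjes function [18].

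The following facts are derived in Appendix A.

**Lemma 1.** *Assume the neck and gap conditions, and fix $0<x<L$.*

*(a) The functions $C,S,\Phi$ are analytic in $s$ on $\Omega=\mathbb C\setminus(-\Lambda)$ and real for real $s$. Near $-\lambda$ they are $O(\exp(K|s+\lambda|^{-1/2}))$.*

*(b) The functions $S(x,s)$, $\Phi(x,s)$ and $\Phi(0,s)$ vanish only for negative real $s$. The functions $1/M$ and $g(x,\cdot)$ are Stieltjes functions, and $M(s)\to\infty$ as $s\to+\infty$.*

*(c) In the upper half-plane, $S(x,s)$ and $\psi(x,s)$ have continuous arguments with boundary values $\pi Z(S)$ and $-\pi Z(\psi)$. This holds at every real point of $\Omega$ where $S(x)\Phi(x)\Phi(0)\ne0$.*

*(d) If $s\ge0$, or if $s$ lies sufficiently close to the left of a point $-\lambda$, then $S>0$ on $(0,L]$ and $\Phi>0$ on $[0,L]$.*

*(e) The finite accumulation points of the poles of $M$ are exactly the points of $-\Lambda$.*

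By (b), the record is the Laplace transform of a positive measure, so it is analytic for $t>0$. The two dendrites in Theorem 1 therefore have the same $M$. By (e), they have the same $\Lambda$.

**The comparison function.** Label the dendrites $i=1,2$ and fix $x_i\in(0,L_i)$ with $x_1<x_2$. Unless another point is shown, functions with index $i$ are evaluated at $x_i$. Define

$$
h_1=S_1\psi_2,\qquad h_2=\psi_1S_2,\qquad F=h_2-h_1=C_1S_2-S_1C_2.\tag{6}
$$

The common function $M$ cancels, so $F$ is analytic on $\Omega$. Also $h_1h_2=g_1g_2$. The main task is to prove

$$
F(s)\ge0\qquad\text{for all }s>0.\tag{7}
$$

For a function $f$, let $I_f(r)$ be the mean of $\log|f|$ on the circle of radius $r$ about the origin, and let $w_f(r)$ be its winding number on that circle. Jensen's formula reads

$$
I_f(r')-I_f(r)=\int_r^{r'}w_f(t)\,\frac{dt}{t}.\tag{8}
$$

Appendix B shows that (8) remains valid for $f=F/h_2$ in the $s$-plane, although the circles sweep over the singular points $-\lambda$.

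**Lemma 2.** *We have $F(r)>0$ for all large $r$, and $\liminf_{r\to\infty}I_{F/h_2}(r)\le\log2$.*

*Proof.* Write $s=re^{i\vartheta}$, with $r\ge2$ and $|\vartheta|<\pi$. Set

$$
c=\cos(\vartheta/2),\qquad B(s)=\sqrt r\sum_\lambda\frac{\|\mu_{1,\lambda}\|}{|s+\lambda|}.
$$

Appendix C gives

$$
|S_1|\le Ke^{x_1c\sqrt r+KB(s)},\qquad |\psi_2|\le K\frac{\sqrt r}{c}\,e^{-x_2c\sqrt r}.\tag{9}
$$

For $t\ge0$ we have

$$
|s+t|^2=(r-t)^2+4rtc^2\ge c^2(r+t)^2.\tag{10}
$$

Since $1/(sg_i)$ is a Stieltjes function, (10) gives $1/|g_i|\le Kr/c$. Hence

$$
\left|\frac{h_1}{h_2}\right|=\frac{|h_1|^2}{|g_1g_2|}\le Kr^3c^{-4}\exp\!\big(-2(x_2-x_1)c\sqrt r+KB(s)\big).\tag{11}
$$

By (3) and (10), $B\le K/c$. Let $R$ be large and $r\in[R,2R]$. The right side of (11) is less than $1$ whenever $c\ge R^{-1/5}$. Taking $c=1$, where $h_2>0$, proves the first assertion.

For the remaining angles we average over $r$. The identity in (10) gives, uniformly in $\lambda$,

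$$
\frac1R\int_R^{2R}\frac{dr}{|re^{i\vartheta}+\lambda|}\le\frac{K\log(2/c)}{R+\lambda}.
$$

By (3), the radial average of $B$ is at most $K\log(2/c)$. The angles with $c<R^{-1/5}$ have measure $O(R^{-1/5})$. Thus the average of $\log^+|h_1/h_2|$ over $r$ and $\vartheta$ is $O(R^{-1/5}\log R)$. The second assertion follows from

$$
\log|F/h_2|\le\log2+\log^+|h_1/h_2|.\tag{12}
$$

∎

In particular, $F\not\equiv0$.

**Angles and winding numbers.** For real $s\in\Omega$, let $\alpha_j(s)$ be the argument of $C_j+iS_j$, continued along $[0,x_j]$ from the value $0$. This argument increases with position, since $A(CS'-SC')=1$. Put

$$
D=\alpha_2-\alpha_1,\qquad \kappa=\lfloor|D|/\pi\rfloor.
$$

The function $D$ is continuous on $\mathbb R\cap\Omega$, and $F$ is a positive multiple of $\sin D$.

Call a real point *quiet* if the conclusion of Lemma 1(d) holds there for both dendrites. At a quiet point $|D|<\pi$.

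Call a circle in $\Omega$, centred on the real axis, *admissible* if none of $F,S_i,\Phi_i(x_i),\Phi_i(0)$ vanishes on it. For each centre this excludes only countably many radii.

**Lemma 3.** *Let an admissible circle meet the real axis at a quiet point $a$ with $F(a)>0$, and at another point $b$. Orient it so that its upper half runs from $a$ to $b$. If $F$ has winding number at least $\kappa(b)+1$, then $F/h_2$ has winding number at least $1$.*

*Proof.* Let $N=\lfloor D(b)/\pi\rfloor$, so that $N\le\kappa(b)$. By conjugation symmetry, each winding number is the change of argument along the upper half, divided by $\pi$.

The sign of $F(b)$ is $(-1)^N$, so the winding number of $F$ has the parity of $N$. It is at least $N+1$, and hence at least $N+2$.

By Lemma 1(c), the winding number of $h_2$ is $Z(S_2)-Z(\psi_1)$, evaluated at $b$. Since $S_1$ vanishes at $0$, Sturm separation gives $Z(\psi_1)\ge Z(S_1)$. Therefore

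$$
Z(S_2)-Z(\psi_1)\le\lfloor\alpha_2/\pi\rfloor-\lfloor\alpha_1/\pi\rfloor\le N+1.
$$

Subtracting proves the lemma. ∎

**The singularity at one rate.** We use the following result of de Branges [8, Lemma 8]. *If $T_1,T_2$ are entire functions of zero exponential type and $\min(|T_1(z)|,|T_2(z)|)\le K/|\operatorname{Im}z|$ for all nonreal $z$, then one of them vanishes identically.*

**Lemma 4.** *For every $\lambda\in\Lambda$ there are arbitrarily small admissible circles $|s+\lambda|=\delta$ on which the clockwise winding number of $F$ is at most $\kappa(-\lambda+\delta)$.*

*Proof.* Use the variable $z=-1/(s+\lambda)=Re^{i\vartheta}$, and again put $c=\cos(\vartheta/2)$. In this proof, circle means refer to $z$. The change of variable preserves the upper half-plane and turns small clockwise circles into large counterclockwise ones. Large positive values of $z$ are quiet.

Suppose the lemma is false. Then on all large admissible circles the winding number of $F$ is at least $\kappa+1$, where $\kappa$ is evaluated at $z=-R$. In particular it is positive, so $F$ has a pole or an essential singularity at $z=\infty$.

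*Step 1: one of $h_1,h_2$ is bounded away from the negative axis.* By Lemma 1(b) and (d), each $g_i$ is a Stieltjes function of $z-R_0$ for some $R_0$. Thus

$$
g_i(z)=a_i+\int_{[-R_0,\infty)}\frac{\sigma_i(dt)}{z+t},\qquad \int\frac{\sigma_i(dt)}{1+|t|}<\infty.
$$

The function $1/((z-R_0)g_i)$ has a representation of the same kind. For large $R$ it follows that

$$
|g_i|\le K/c,\qquad 1/|g_i|\le KR/c.\tag{13}
$$

Outside a large disc, the poles of $M$ are simple and lie at negative points $-t_j$. By (5), $h_1$ and $h_2$ have the same residue $\rho_j$ at $-t_j$, and

$$
\rho_j^2=\sigma_1(\{t_j\})\,\sigma_2(\{t_j\}).
$$

The Cauchy–Schwarz inequality gives $\sum_j|\rho_j|/t_j<\infty$. Consequently $G(z)=\sum_j\rho_j/(z+t_j)$ satisfies $|G|\le K/c$, and the functions $f_i=h_i-G$ are analytic outside the disc. Since $h_1h_2=g_1g_2$, (13) yields

$$
\min(|f_1|,|f_2|)\le K/c.
$$

As $M$ preserves the upper half-plane, $|M|\le KR/|\sin\vartheta|$. Together with Lemma 1(a), this gives

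$$
\log^+|f_i|\le K\sqrt R+\log(1/|\sin\vartheta|).
$$

The submean inequality on discs of radius $R/2$ removes the last term. Hence $f_i=zT_i(z)+O(1)$ at infinity, where $T_i$ is entire of order at most $1/2$.

Because $|\operatorname{Im}z|\le2cR$, de Branges's lemma applies, and one $T_i$ vanishes. Exchanging the dendrites changes neither $\kappa$ nor the winding number of $F$. Neither Lemma 3 nor the present proof uses the order of $x_1$ and $x_2$. We may therefore assume $T_1=0$. With (13), this gives

$$
|h_1|\le K/c,\qquad 1/|h_2|\le KR^2/c^3.\tag{14}
$$

*Step 2: $|h_2(Re^{i\vartheta})|\to\infty$ for every $|\vartheta|<\pi$.* If $F$ has a pole, this follows from $h_2=F+h_1$.

Suppose that $F$ has an essential singularity. Then the circle mean of $\log^+|F|$, divided by $\log R$, tends to infinity. Otherwise the Poisson–Jensen inequality and Cauchy's estimates would make the entire part of $F$ a polynomial. By (14), it follows that $I_{h_2}(R)/\log R\to\infty$.

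All large zeros and poles of $h_2$ are negative. As shown in Appendix B, this implies, for a sufficiently large fixed $R_1$,

$$
\log h_2(R)=\int_{R_1}^\infty I_{h_2}(t)\frac{R\,dt}{(t+R)^2}+O(1).\tag{15}
$$

Hence $\log h_2(R)/\log R\to\infty$.

Fix $\varepsilon>0$. By (14), for large $R$ the function $\log|h_2|+3\log R$ is positive and harmonic on

$$
\{R/2<|z|<2R,\ |\arg z|<\pi-\varepsilon\}.
$$

Harnack's inequality, with constants independent of $R$, transfers the divergence to every ray in this sector.

*Step 3: the contradiction.* For large positive $z$, the function $h_2$ is positive and tends to infinity, while $h_1$ is bounded. Thus $F>0$ there. Lemma 3 and (8) give

$$
I_{F/h_2}(R)\ge\log R-K.
$$

On the other hand, $\log^+|h_1/h_2|/\log R$ tends to zero on every ray $|\vartheta|<\pi$. By (14) it is bounded by the integrable function $K+4\log(1/c)$. Dominated convergence and (12) give $I_{F/h_2}(R)\le o(\log R)$, a contradiction. ∎

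**Proof of Eq. (7).** Suppose that $F(s_0)<0$ for some $s_0>0$. Take any sufficiently large admissible circle $|s|=r$, so that $r>s_0$ and $F(r)>0$. Let $\lambda_1<\dots<\lambda_n$ be the rates smaller than $r$.

Around each $-\lambda_j$, choose a circle given by Lemma 4. Take these circles so small that their discs are disjoint, lie in $\{|s|<r,\ \operatorname{Re}s<0\}$, and have quiet left endpoints $a_j$. Denote their right endpoints by $b_j$ and the clockwise winding numbers of $F$ by $m_j$. Thus $m_j\le\kappa(b_j)$. Set $a_0=s_0$ and $b_{n+1}=-r$.

For $0\le j\le n$, the function $D$ is continuous on $[b_{j+1},a_j]$, and $|D(a_j)|<\pi$. Hence $F$ has at least $\kappa(b_{j+1})$ zeros inside this interval. It has one further zero in $(s_0,r)$.

Apply the argument principle to the large disc with the small discs removed. It gives

$$
w_F(r)+\sum_{j=1}^nm_j\ \ge\ 1+\sum_{j=1}^{n+1}\kappa(b_j).\tag{16}
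$$

Therefore $w_F(r)\ge\kappa(-r)+1$, and Lemma 3 gives $w_{F/h_2}(r)\ge1$. This holds for almost every large $r$. By (8), $I_{F/h_2}(r)\to\infty$, contrary to Lemma 2. This proves (7).

**Proof of Theorem 1.** For $s\ge0$ put $E_i(x,s)=\psi_i(x,s)/S_i(x,s)$. Inequality (7) says that

$$
E_1(x_1,s)\ge E_2(x_2,s)\qquad(x_1<x_2,\ s>0).
$$

The same holds with the dendrites exchanged. By continuity, $E_1(x,s)=E_2(x,s)$ for all $s\ge0$ and $0<x<\ell=\min(L_1,L_2)$.

At $s=0$ we have $E_i=1/\int_0^xA_i^{-1}$, so $A_1=A_2$ on $(0,\ell)$. Since $E_i'=-1/(A_iS_i^2)$ and $S_i>0$, we obtain $S_1=S_2$ and $\psi_1=\psi_2$ there.

Equation (2) now gives $Q_1(s,U)=Q_2(s,U)$ for every Borel set $U\subset(0,\ell)$ and every $s>0$. These are meromorphic functions of $s$ with residues $-\lambda\mu_{i,\lambda}(U)$. Hence all the measures agree on $(0,\ell)$.

Finally, suppose that $L_1<L_2$, and fix $s>0$. The first dendrite has zero flux at $L_1$, whereas

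$$
-A_2\psi_2'(L_1-)=\int_{[L_1,L_2]}\psi_2\,Q_2(s,dx)>0.
$$

This contradicts $\psi_1=\psi_2$. By symmetry $L_1=L_2$, and the theorem is proved. ∎

## 3. Model II: Anomalous diffusion in unbounded fingers

Now let $A=1$, and attach unbounded fingers with transport exponent $\gamma\in(0,1]$, as in [4]. In suitable units their uptake per unit length is $s^\eta$, where $\eta=1-\gamma/2\in[1/2,1)$. This comb has a continuum of rates:

$$
Q(s,dx)=\left(s+\int_0^\infty\frac{s}{s+\lambda}\,\varrho(x,\lambda)\,d\lambda\right)dx,\tag{17}
$$

with $\varrho=\varrho_0(\lambda)=\pi^{-1}\sin(\pi\eta)\lambda^{\eta-1}$. In this setting a change of density can be hidden exactly by a position-dependent change of kinetics.

**Theorem 2.** *Let $\chi\in C_c^\infty(0,L)$ be real. For all sufficiently small $\varepsilon>0$ there is a density $\varrho$, with $\varrho_0/2\le\varrho\le2\varrho_0$, such that the comb (17) has the same record as the uniform comb. Its spine uptake is $(1+\varepsilon\chi''(x)+o(1))s^\eta$ as $s\to0$.*

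*Proof.* Put $q=\sqrt{s+s^\eta}$. For the uniform comb,

$$
\psi_0=\frac{\cosh q(L-x)}{\cosh qL},\qquad y:=\frac{\psi_0'}{\psi_0}=-q\tanh q(L-x).
$$

Work in the plane cut along the negative axis, including both sides of the cut. There $\operatorname{Re}q>0$ for $s\ne0$. For large $|s|$, the expansion $q=\sqrt s+\tfrac12s^{\eta-1/2}(1+o(1))$ shows that $\operatorname{Re}q$ is bounded below by a positive constant. Hence $|y|\le K(1+|s|^{1/2})$ on the support of $\chi$.

Set $h=s^\eta/(1+s^\eta)$ and $\psi=\psi_0e^{\varepsilon\chi h}$. Direct differentiation gives

$$
\frac{\psi''}{\psi}=s+s^\eta(1+\varepsilon v),\qquad v=\frac{\chi''+2\chi'y+\varepsilon(\chi')^2h}{1+s^\eta}.
$$

The function $v$ is analytic off the cut, continuous up to each side, and real for $s>0$. Since $1/2\le\eta<1$, it is bounded uniformly in $x$, $s$ and $\varepsilon\le1$.

Apply Cauchy's formula on a keyhole contour to $s^{\eta-1}(1+\varepsilon v)$. This yields the representation (17), with

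$$
\varrho(x,\lambda)=\frac{\lambda^{\eta-1}}{\pi}\operatorname{Im}\!\left[e^{i\pi\eta}\big(1+\varepsilon v(x,-\lambda+i0)\big)\right].
$$

For small $\varepsilon$ this lies between $\varrho_0/2$ and $2\varrho_0$. Since $\psi=\psi_0$ near both ends, the record is unchanged. Finally, $v(x,0)=\chi''(x)$. ∎

## 4. Discussion

Theorem 1 separates the two ingredients of a comb, kinetics and spatial distribution, without assuming a parametric form for either.

To apply it to geometric spines, consider a bounded Lipschitz domain attached through a flat mouth. As usual in a comb model, the concentration on the mouth equals that in the backbone. Let $(\lambda_n,e_n)$ be the normalized eigenpairs of $-\Delta$ in the spine, with Dirichlet conditions on the mouth and Neumann conditions elsewhere. Expanding in these eigenfunctions gives the uptake

$$
\varphi(s)=\sum_n\frac{s\lambda_n}{s+\lambda_n}\left(\int e_n\right)^2=\min_{f=1\text{ on the mouth}}\int\big(|\nabla f|^2+sf^2\big),\qquad s>0.
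$$

The test function $f=(1-\sqrt s\,\operatorname{dist}(\cdot,\text{mouth}))^+$ shows that $\varphi(s)=O(\sqrt s)$. Parseval's identity shows that $\sum_n(\int e_n)^2$ is the volume of the spine.

Now take finitely many shapes, with uptakes $\varphi_j$. Distribute them by finite measures $n_j$ with support $[0,L]$ and no mass at the endpoints. The spine term $\sum_j\varphi_j(s)n_j(dx)$ has the form in (2) and satisfies both conditions. Within this class, Theorem 1 has three consequences.

- Without knowledge of the shapes, the record determines the backbone and the spine volume measure $\sum_\lambda\lambda^{-1}\mu_\lambda$. It therefore determines the Hausdorff dimension of that measure.
- If the shapes are known and their uptakes are linearly independent, it determines every $n_j$.
- If the spines are cylinders, it determines their distinct lengths and, for each length, the distribution of mouth area. Indeed, the functions $\sqrt s\tanh(l\sqrt s)$ are linearly independent for distinct $l$, because the first pole of the longest cylinder is shared by no other.

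Cantor combs are covered when there are finitely many rates, as in compartment models of spines. If $A=1$ and all the measures have the same Cantor set as support, (4) says that every gap is shorter than $(\max\Lambda)^{-1/2}$. With infinitely many rates, (4) forces the gaps to shrink as $\lambda$ grows. Singular measures of full support are then allowed, but a common Cantor support is not covered.

Inequality (4) cannot simply be omitted. Take $A=1$ and place cylinders of two lengths $l_1\ne l_2$ uniformly on $(0,1)$. At $x=1$ attach one cylinder of length $l_1$ and unit cross-section, and continue the backbone without spines to $L=1+l_2$. Exchanging $l_1$ and $l_2$ changes the dendrite but not its record. Both dendrites satisfy (3), and all their measures have infinite support.

Theorem 1 concerns exact data in the comb model. It gives no stability estimate, and it recovers the uptake of a general spine rather than its three-dimensional shape.

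We end by showing where the fractal dimension appears in the record. Suppose that, for some $\lambda\in\Lambda$ and $0<\nu\le1$,

$$
\mu_\lambda([x-l,x+l])\asymp l^\nu\qquad(x\in\operatorname{supp}\mu_\lambda,\ 0<l\le L).
$$

The zeros $s=-\tau$ of $M$ give the decay rates $\tau$ of the exponentials in $p(t)$. Fix a small $\delta_0>0$, and let $\mathcal N(\delta)$ count these rates in $(\lambda-\delta_0,\lambda-\delta)$. Then

$$
\mathcal N(\delta)\asymp\delta^{-\nu/(1+\nu)}\qquad(\delta\to0).\tag{18}
$$

This is the known exponent of fractal strings [19]. Here it occurs at a finite relaxation rate.

To prove (18), note that the zeros and poles of $M$ interlace and that $Q$ increases with $s$. By Sturm comparison, $\mathcal N(\delta)$ differs by $O(1)$ from the number of zeros of $\Phi(\cdot,-\lambda+\delta)$. At this value of $s$, the measure $Q+(\lambda/\delta)\mu_\lambda$ has bounded total variation.

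Let $l$ be a large fixed multiple of $\delta^{1/(1+\nu)}$. A tent function of half-width $l$, centred on the support, makes the form $\int A(u')^2+\int u^2Q$ negative. There are at least $l^{-\nu}/K$ disjoint such tents. Each forces a zero of $\Phi$, as in Appendix A(e), which gives the lower bound.

Conversely, consecutive zeros at distance $d$ satisfy Lyapunov's inequality $1/d\le Kd^\nu/\delta+K$. Thus $d\ge l/K$, and $d\ge1/K$ if the interval between them misses the support. The support is covered by $Kl^{-\nu}$ intervals of length $l$, which gives the upper bound.

## Appendix A. Derivation of Lemma 1

**(a)** By (3), $Q(s,\cdot)$ is analytic on $\Omega$ in total variation. Let $\mathcal R=\int_0^LA^{-1}$. The $n$th term of the Picard series for (2) is at most $K(\mathcal R\|Q\|)^n/(n!)^2$. Indeed, the ordered integrations give $\|Q\|^n/n!$, and the resistances of $n$ consecutive intervals have product at most $(\mathcal R/n)^n$. The series is therefore analytic and bounded by $K\exp(2\sqrt{\mathcal R\|Q\|})$. Near $-\lambda$ we have $\|Q\|\le K/|s+\lambda|$.

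**(b)** Every solution satisfies

$$
d\operatorname{Im}(\bar uAu')=|u|^2\operatorname{Im}Q.
$$

For $\operatorname{Im}s>0$ we have $\operatorname{Im}Q\ge(\operatorname{Im}s)A\,dx$. Hence $\operatorname{Im}(\bar SAS')>0$ on $(0,L]$ and $\operatorname{Im}(\bar\Phi A\Phi')<0$ on $[0,L)$. These solutions do not vanish there, and both $M$ and

$$
1/g=AS'/S-A\Phi'/\Phi
$$

have positive imaginary part. For $s\ge0$, positivity of $S$ and $\Phi$ follows from $Q\ge0$. For $s>0$, $M(s)$ is the minimum of

$$
\mathfrak q_s[u]=\int A(u')^2dx+\int u^2Q(s,dx)
$$

over $u(0)=1$. It is positive and tends to infinity, since $Q\ge sA\,dx$.

**(c)** Continue the arguments of $S$ and $\psi$ along the backbone, starting from $0$. By the proof of (b), the first increases and the second decreases.

Let $s$ tend to a real point as in the statement. The solutions and their fluxes converge uniformly. Near the left end, and away from the interior zeros of the limiting solution, the argument changes by $o(1)$. Near an interior zero, the flux stays close to a nonzero real number, so the solution crosses the imaginary axis exactly once. The change of argument there is $\pm\pi+o(1)$, and monotonicity fixes the sign.

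**(d)** The case $s\ge0$ was treated above. Suppose that positivity fails along a sequence $s_n\uparrow-\lambda$. Keep $S$ to the left of one of its positive zeros, or $\Phi$ to the right of one of its zeros, and extend by zero. After normalization we obtain functions with

$$
u_n(0)=0,\qquad \int A(u_n')^2=1,\qquad \mathfrak q_{s_n}[u_n]=0.
$$

A subsequence converges uniformly, and weakly in $H^1$, to a function $u$.

The coefficient $s_n/(s_n+\lambda)$ tends to $+\infty$. The rest of $Q$ converges in total variation to a measure bounded below by $-W_\lambda$. Consequently $u=0$ on $\operatorname{supp}\mu_\lambda$, and $\int u^2dW_\lambda\ge1$.

On each gap $J$, the function $u$ vanishes at an endpoint, so

$$
\sup_Ju^2\le\int_JA^{-1}\int_JA(u')^2.
$$

Since $u\not\equiv0$, summing over the gaps and using (4) gives $\int u^2dW_\lambda<\int A(u')^2\le1$. This is a contradiction.

**(e)** The function $M$ is meromorphic on $\Omega$, so its poles cannot accumulate there.

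Given $\lambda$ and $n$, choose $n$ disjoint open intervals of positive $\mu_\lambda$-measure. For $s$ sufficiently close to the right of $-\lambda$, each supports a test function with $\mathfrak q_s[u]<0$. The solution $\Phi$ must vanish in each interval, since otherwise

$$
\mathfrak q_s[u]=\int A\Phi^2\big((u/\Phi)'\big)^2\ge0.
$$

Thus the number of zeros of $\Phi$ tends to infinity as $s\downarrow-\lambda$. These zeros are simple and cannot enter through $x=L$. Hence $\Phi(0,s)=0$ along a sequence tending to $-\lambda$, and each such point is a pole of $M$.

## Appendix B. Derivation of Eqs. (8) and (15)

We use Hadamard's factorization at an isolated singularity [20]. If $f\not\equiv0$ is analytic for large $|z|$ and is $O(e^{K\sqrt{|z|}})$, then

$$
f(z)=z^me(z)\prod_j(1-z/z_j),\qquad \sum_j|z_j|^{-1}<\infty.\tag{19}
$$

Here $m$ is an integer, $e$ is analytic and nonzero at infinity, and the $z_j$ are the zeros outside a large disc. By Lemma 1(a), this applies with $z=-1/(s+\lambda)$ to each factor in

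$$
\frac{F}{h_2}=\frac{F\,\Phi_1(0)}{S_2\,\Phi_1(x_1)}.
$$

For (8), it suffices to show that the circle mean of each factor extends continuously across $r=\lambda$. In the $s$-plane,

$$
1-z/z_j=\frac{s-s_j}{s+\lambda},\qquad s_j=-\lambda-1/z_j.
$$

The mean of the logarithm of its modulus on $|s|=r$ is $\log\max(r,|s_j|)-\log\max(r,\lambda)$. This is continuous in $r$ and is uniformly $O(1/|z_j|)$ near $r=\lambda$. The sum over $j$ is therefore continuous. After the product is removed, the remaining function is meromorphic near the circle $|s|=\lambda$, so its mean is continuous too.

For (15), apply (19) to the three factors of $h_2$. By Lemma 1(b) and (d), their large zeros are negative. A factor $1+z/a$, with $a>0$, has circle mean $\log^+(t/a)$ on $|z|=t$. Equation (15) follows by summing the identities

$$
\int_0^\infty\log^+\frac ta\,\frac{R\,dt}{(t+R)^2}=\log\left(1+\frac Ra\right),\qquad \int_0^\infty\log t\,\frac{R\,dt}{(t+R)^2}=\log R.
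$$

## Appendix C. Derivation of Eq. (9)

Let $k=\sqrt s$, so that $\operatorname{Re}k=c\sqrt r$. We omit the index of the dendrite.

For the first bound, set $Y=(k\sqrt A\,S,\sqrt A\,S')$ and $Q_{\rm sp}=Q-sA\,dx$. Then

$$
dY_1=kY_2\,dx+\frac{A'}{2A}Y_1\,dx,\qquad dY_2=kY_1\,dx-\frac{A'}{2A}Y_2\,dx+\frac{Y_1}{kA}Q_{\rm sp}(dx).
$$

The system formed by the first terms has a propagator of norm $e^{x\operatorname{Re}k}$. The remaining coefficients have total variation at most $K+KB(s)$. Variation of constants and Gronwall's inequality give the bound on $S_1$.

For the second bound, put $H(x)=-\operatorname{Re}(\bar\psi A\psi'/k)$. Each number $k/(k^2+\lambda)$ has positive real part. Hence

$$
-dH\ge(\operatorname{Re}k)\,A\left(\frac{|\psi'|^2}{r}+|\psi|^2\right)dx\ge2(\operatorname{Re}k)H\,dx.
$$

Since $M/s$ is a Stieltjes function, (10) gives $H(0)\le|M|/\sqrt r\le K\sqrt r/c$. Therefore

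$$
H(x_2)\le K\frac{\sqrt r}{c}\,e^{-2x_2\operatorname{Re}k}.
$$

On the other hand, $H(L)=0$. Integrating the first inequality over $[x_2,L]$ and using the Sobolev inequality on that fixed interval gives

$$
H(x_2)\ge\frac{c}{K\sqrt r}\,|\psi(x_2)|^2.
$$

Combining the last two estimates proves the bound on $\psi_2$.

## References

[1] R. Yuste, *Dendritic Spines*, MIT Press, 2010.

[2] F. Santamaria, S. Wils, E. De Schutter, G. J. Augustine, Anomalous diffusion in Purkinje cell dendrites caused by spines, Neuron 52 (2006) 635–648.

[3] F. Santamaria, S. Wils, E. De Schutter, G. J. Augustine, The diffusional properties of dendrites depend on the density of dendritic spines, Eur. J. Neurosci. 34 (2011) 561–568.

[4] V. Méndez, A. Iomin, Comb-like models for transport along spiny dendrites, arXiv:1305.1420.

[5] G. Ben Arous, M. Cabezas, J. Černý, R. Royfman, Randomly trapped random walks, Ann. Probab. 43 (2015) 2405–2457.

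[6] S. Cohn, G. Iyer, J. Nolen, R. L. Pego, Anomalous diffusion in comb-shaped domains and graphs, arXiv:1809.01601.

[7] I. S. Kac, M. G. Krein, On the spectral functions of the string, Amer. Math. Soc. Transl. (2) 103 (1974) 19–102.

[8] L. de Branges, *Hilbert Spaces of Entire Functions*, Prentice-Hall, 1968.

[9] J. Eckhardt, A. Kostenko, The inverse spectral problem for indefinite strings, Invent. Math. 204 (2016) 939–977.

[10] J. Bell, G. Craciun, A distributed parameter identification problem in neuronal cable theory models, Math. Biosci. 194 (2005) 1–19.

[11] J. Cheng, J. Nakagawa, M. Yamamoto, T. Yamazaki, Uniqueness in an inverse problem for a one-dimensional fractional diffusion equation, Inverse Problems 25 (2009) 115002.

[12] V. Adamjan, H. Langer, M. Langer, A spectral theory for a λ-rational Sturm–Liouville problem, J. Differential Equations 171 (2001) 315–345.

[13] A. Sakhnovich, Construction of the solution of the inverse spectral problem for a system depending rationally on the spectral parameter, Borg–Marchenko-type theorem, and sine-Gordon equation, arXiv:1001.2409.

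[14] J. Skaar, M. W. Haakestad, Inverse scattering of dispersive stratified structures, J. Opt. Soc. Am. B 29 (2012) 2438–2445.

[15] C. Bennewitz, A proof of the local Borg–Marchenko theorem, Comm. Math. Phys. 218 (2001) 131–132.

[16] H. Krüger, G. Teschl, Relative oscillation theory, weighted zeros of the Wronskian, and the spectral shift function, Comm. Math. Phys. 287 (2009) 613–640.

[17] R. Haggerty, S. M. Gorelick, Multiple-rate mass transfer for modeling diffusion and surface reactions in media with pore-scale heterogeneity, Water Resour. Res. 31 (1995) 2383–2400.

[18] R. L. Schilling, R. Song, Z. Vondraček, *Bernstein Functions*, 2nd ed., De Gruyter, 2012.

[19] H. P. McKean, D. B. Ray, Spectral distribution of a differential operator, Duke Math. J. 29 (1962) 281–292.

[20] G. Valiron, *Lectures on the General Theory of Integral Functions*, Privat, 1923.
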